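# Convex SGD Without Early Stopping: The Exact Rate on Every Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hendrickx and Olshevsky showed that projected SGD on smooth convex losses has limiting generalization error $O(\sqrt{d/n})$. We determine how far this can be improved on every compact convex constraint set $\mathcal W$. Up to absolute constants, the worst-case limiting error is $\sigma_*\operatorname{diam}(\mathcal W)/\sqrt n+L\,\Gamma_n(\mathcal W)$, where $\Gamma_n$ is a truncated majorizing-measure functional. The main part is the lower bound. Inside an arbitrary convex set, we construct a smooth problem on which SGD overfits by this amount, from any starting point, within $n^{O(\log n)}$ iterations. As a consequence, training to convergence retains the rate $1/\sqrt n$ exactly when the metric entropy of $\mathcal W$ at scale $r$ is $O(r^{-4})$.

**Keywords:** Stochastic Gradient Descent, Generalization, Lower Bounds, Majorizing Measures

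## 1. Introduction

Stochastic gradient descent is often run for many passes over the same data, and one would like to know how much it can overfit. Given an i.i.d. sample $S=(z_1,\dots,z_n)$ and a loss $f$, write
$$\ell(w;S)=\frac1n\sum_{i=1}^n f(w;z_i),\qquad F(w)=E_zf(w;z).$$
Projected SGD (PSGD) on a compact convex set $\mathcal W\subset\mathbb R^d$ is the iteration
$$w_{t+1}=P_{\mathcal W}\big(w_t-\alpha_t[\nabla\ell(w_t;S)+\epsilon_t]\big),\tag{1}$$
where $\epsilon_t$ is zero-mean noise. The generalization error of an output $\widehat w$ is $E[F(\widehat w)-\ell(\widehat w;S)]$.

For smooth convex Lipschitz losses, the stability bound of Hardt et al. (2016) is of order $\sum_t\alpha_t/n$, which diverges with time. Hendrickx and Olshevsky (2024) proved that the error nevertheless levels off at $O(\sqrt{d/n})$. They showed that some dependence on $d$ is necessary, and asked for lower bounds that explain it. We address the following question: *for a given set $\mathcal W$, at what height does the error level off?*

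**The constraint set.** Constraints are usually imposed because the ambient dimension is too large. An $\ell_1$ ball or a nuclear-norm ball is much smaller than the Euclidean ball around it, and a bound in terms of $d$ does not see this. A general set also has different effective dimensions at different scales, and it is unclear in advance whether a convex loss can exploit them all at once.

**Problem Statement.** We seek a function of $\mathcal W$ and $n$ that equals the worst-case limiting error up to absolute constants. The lower bound must hold for the output of (1). Exhibiting one bad empirical minimizer among many good ones is not enough.

### 1.1 Literature Review

Shalev-Shwartz et al. (2009) showed that empirical risk minimization can fail for convex losses in exponential dimension. Feldman (2016) reduced the dimension to $O(n)$, also for smooth losses, and proved a lower bound of order $d/n$ for Lipschitz losses. His examples have good empirical minimizers as well as bad ones. He asked for an example in which every point within an inverse polynomial of the minimum overfits.

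Burla and Livni (2026) gave such an example with nonsmooth losses on the ball, and left the smooth case open. The lower bounds for gradient descent of Amir et al. (2021) and Livni (2024) are also nonsmooth. Those of Zhang et al. (2023) are smooth but unconstrained.

In the other direction, Carmon et al. (2024) proved that approximate empirical minimizers of Lipschitz convex losses on the ball have excess risk $\tilde O(d/n+1/\sqrt n)$. Their extension to other norms keeps the term $d/n$ for every body.

| Work | Losses and set | Upper bound | Lower bound |
|---|---|---|---|
| Feldman (2016) | smooth, ball | | constant for $d\gtrsim n$, some minimizer |
| Carmon et al. (2024) | Lipschitz, ball | $\tilde O(d/n+1/\sqrt n)$ | |
| Hendrickx and Olshevsky (2024) | smooth, inside a ball | $\sqrt{d/n}$ | constant as $d\to\infty$ |
| Burla and Livni (2026) | nonsmooth, ball | | constant for $d=6n$, all near-minimizers |
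| This paper | smooth, every set | $1/\sqrt n+\Gamma_n(\mathcal W)$ | the same, all near-minimizers |

*Table 1: Error after training to convergence, with the other problem parameters treated as constants.*

### 1.2 Our Contribution

*We prove matching lower and upper bounds for every convex body and every sample size.* The lower bound has two new ingredients. The first extracts from $\mathcal W$ a tree that retains its complexity at all scales, and whose clusters are each well separated from the convex hull of the other leaves. The second forces every near-minimizer of the empirical loss toward a prescribed, sample-dependent leaf, without adding any coordinates to $\mathcal W$.

Several ideas are borrowed. Labeling a packing by unseen data points is due to Feldman (2016). Writing the sample into a linear term and decoding it with a convex function is due to Burla and Livni (2026), who reserve coordinates for this purpose. Our upper bound starts from the Bregman decomposition of Carmon et al. (2024). The functional $\Gamma_n$ is a truncation of $\gamma_{2,2}^2/n$, in the notation of Talagrand (1996), and we find the initial tree by the greedy partitioning of Talagrand (1992).

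Section 4 evaluates $\Gamma_n$ in examples and shows that covering numbers cannot replace it. It also shows that an analysis through uniform concentration of gradients loses a square root on every set.

## 2. Our Main Result

This section states the theorem and proves it from one geometric lemma, which is established in Section 3.

### 2.1 Problem Settings and Statement

Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. Norms are Euclidean and $B(w,r)$ is a closed ball. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only positive absolute constants.

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$. Each $f(\cdot;z)$ is convex on $\mathcal W$, with $L$-Lipschitz gradient. The function $F$ is finite, and some $w^*\in\arg\min_{\mathcal W}F$ satisfies
$$E\|\nabla f(w^*;z)-\nabla F(w^*)\|^2\le\sigma_*^2.$$

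This is the assumption of Hendrickx and Olshevsky, with the variance condition in the form that their proof uses.

In (1) we take $w_0\in\mathcal W$ and $0<\alpha_t\le1/L$. Conditionally on $S$ and the past, $\epsilon_t$ has mean zero and second moment at most $\sigma^2$. Set
$$\widehat w_t=\frac{\sum_{k=0}^t\alpha_kw_{k+1}}{\sum_{k=0}^t\alpha_k},\qquad \bar\epsilon_{\rm opt}(t)=\frac{D^2+\sigma^2\sum_{k=0}^t\alpha_k^2}{\sum_{k=0}^t\alpha_k},$$
and let $\epsilon_{\rm gen}(t,n)$ be the generalization error of $\widehat w_t$. The *optimization error* of an output $\widehat w\in\mathcal W$ is $E[\ell(\widehat w;S)-\min_{\mathcal W}\ell(\cdot;S)]$. For $\widehat w_t$ it is at most $\bar\epsilon_{\rm opt}(t)$ (Hendrickx and Olshevsky, 2024, Section 2).

Define
$$\Gamma_n(\mathcal W)=\inf_\mu\ \sup_{w\in\mathcal W}\int_0^D\min\left\{1,\ \frac{1+\log\big(1/\mu(B(w,r))\big)}{n}\right\}r\,dr,\tag{2}$$
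where $\mu$ ranges over probability measures on $\mathcal W$. Note that $\Gamma_n\ge D^2/(2n)$.

**Theorem 2.** *(a) For every $\mathcal W$ as above, every $n$, and all $L,\sigma_*>0$, there is a problem satisfying Assumption 1 with the following property. Every algorithm with optimization error at most*
$$n^{-C\log n}\min\{LD^2,\ \sigma_*^2/L\}$$
*has generalization error at least*
$$c\left(\frac{\sigma_*D}{\sqrt n}+L\,\Gamma_n(\mathcal W)\right).$$
*The statement also holds with $n^{-C}$ in place of $n^{-C\log n}$ and $\Gamma_n/\log n$ in place of $\Gamma_n$.*

*(b) For every problem satisfying Assumption 1 and every $t$,*
$$\epsilon_{\rm gen}(t,n)\lesssim\bar\epsilon_{\rm opt}(t)+\frac{\sigma_*D}{\sqrt n}+L\,\Gamma_n(\mathcal W).$$

Thus, for $\sigma_*>0$ and any step-sizes with $\bar\epsilon_{\rm opt}(t)\to0$,
$$\sup_{\text{problems}}\ \limsup_{t\to\infty}\ \epsilon_{\rm gen}(t,n)\ \asymp\ \frac{\sigma_*D}{\sqrt n}+L\,\Gamma_n(\mathcal W).$$

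The hard problems have gradients bounded by $LD+\sigma_*$, so part (a) covers mini-batch SGD as well as gradient descent. Take $\alpha_t=1/(L\sqrt{t+1})$ and treat $L,D,\sigma,\sigma_*$ as constants. Then the lower bound holds from iteration $n^{O(\log n)}$ onward, whatever $d$ and $\mathcal W$ are. Up to a factor $\log n$, it holds from iteration $n^{O(1)}$ onward.

### 2.2 Proof of our main result

By rescaling, we assume $L=D=1$ here and in Section 3. Choose coordinates in which $[-e_1/2,e_1/2]$ is a diameter of $\mathcal W$. Then $\|w\|\le1$ and $|\langle e_1,w\rangle|\le1/2$ on $\mathcal W$. Let $\Pi$ be the orthogonal projection onto $e_1^\perp$, and put
$$\mathcal V=\tfrac14\Pi\mathcal W.$$
For $w\in\mathcal W$, the point $\frac12\Pi w$ is the midpoint of $w$ and $-\langle e_1,w\rangle e_1\in\mathcal W$. Hence
$$\mathcal V\cup\{0,e_1/4\}\subset\tfrac12\mathcal W.\tag{3}$$

Our first lemma is the probabilistic input to the upper bound. It uses the exponential-moment argument familiar from PAC-Bayes bounds. We write $\widehat P$ and $\widehat E$ for probability and expectation when $z$ is drawn uniformly from $S$.

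**Lemma 3.** *Let each $\phi_z:\mathcal W\to[0,1]$ be $1$-Lipschitz. There is a random variable $Y=Y(S)$ with $EY\lesssim\Gamma_n(\mathcal W)$ such that*
$$E_z\phi_z(w)^2\le18\,\widehat E\phi_z(w)^2+Y\qquad\text{for all }w\in\mathcal W.$$

*Proof.* Fix $\mu$ that attains (2) within a factor of $2$, and set
$$Z_r=\int\exp\Big(\tfrac n2P_z(\phi_z(y)>2r)-n\widehat P(\phi_z(y)>2r)\Big)\,\mu(dy).$$
A Bernoulli variable $X$ with mean $p$ has $Ee^{-X}\le e^{-p/2}$, so $EZ_r\le1$.

For $y\in B(w,r)\cap\mathcal W$, we have $\phi_z(w)>3r\Rightarrow\phi_z(y)>2r\Rightarrow\phi_z(w)>r$. Restrict the integral to this ball and use $\log Z_r\le Z_r$. This gives
$$P_z(\phi_z(w)>3r)\le2\widehat P(\phi_z(w)>r)+2\min\Big\{1,\frac1n\log\frac1{\mu(B(w,r))}\Big\}+\frac2nZ_r,$$
where the minimum may be inserted because the left side is at most $1$. Integrating against $18r\,dr$ on $[0,1]$ proves the claim with $Y=72\Gamma_n+\frac{36}n\int_0^1Z_r\,r\,dr$. ∎

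The next lemma describes the form of our hard problems.

**Lemma 4.** *Let $z$ have finite support, and let $\mathcal C_z$ be closed convex sets with a common point $w^\circ\in\mathcal W$. Put $\Lambda(w)=\frac14E_z\operatorname{dist}(w,\mathcal C_z)^2$. Let each $\chi(\cdot;z)$ be $1$-smooth, $1$-Lipschitz and $\nu$-strongly convex on $\mathcal W$, and let $p_S$ minimize $\sum_i\chi(\cdot;z_i)$ over $\mathcal W$. Suppose that, with probability at least $1/4$,*
$$p_S\in\bigcap_i\mathcal C_{z_i}\qquad\text{and}\qquad\Lambda(p_S)\ge\gamma>0.$$
*Set $\lambda=\min\{\gamma,\sigma_*^2\}/100$. Then*
$$f(w;z)=\tfrac14\operatorname{dist}(w,\mathcal C_z)^2+\lambda\chi(w;z)$$
*satisfies Assumption 1. Every output with optimization error $\varepsilon\le\lambda\nu\gamma^2/200$ has generalization error and expected excess risk at least $\gamma/6$.*

*Proof.* The first term of $f$ is convex and $\frac12$-smooth, and its gradient has norm $\frac12\operatorname{dist}(w,\mathcal C_z)\le\frac12$. Since $\gamma\le1/4$, the loss is $1$-smooth. The inequality $F(w^*)\le F(w^\circ)$ gives $\Lambda(w^*)\le\lambda$. Hence $E\|\nabla f(w^*;z)\|^2\le2\lambda+2\lambda^2\le\sigma_*^2$.

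Let $w_S$ be the empirical minimizer. On the stated event, $p_S$ minimizes both parts of the empirical loss, so $w_S=p_S$. Strong convexity gives
$$E\|\widehat w-w_S\|\le\sqrt{2\varepsilon/(\lambda\nu)}\le\gamma/10.$$
As $\Lambda$ is nonnegative and $\frac12$-Lipschitz, $E\Lambda(\widehat w)\ge\gamma/4-\gamma/20=\gamma/5$. Therefore
$$EF(\widehat w)\ge F(w^\circ)+\gamma/5-\lambda,\qquad E\ell(\widehat w;S)\le F(w^\circ)+\varepsilon.$$
Both claims follow because $\varepsilon\le\lambda\le\gamma/100$. ∎

We will build the sets $\mathcal C_z$ from a tree.

**Definition 5.** A *tree* is a finite subset of $\mathcal V$, the root, that is recursively partitioned down to single points. The sets that occur are *nodes*, the parts of a node are its *children*, and the single points are *leaves*. Each internal node $T$ carries an integer $m_T\in[1,n]$ and a number $r_T\in[1/n,1]$. The *size* of the tree is
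$$\min_{\text{leaves }u}\ \sum_{\text{internal }T\ni u}m_Tr_T^2.$$
The tree is *exposed* if the following hold for each internal node $T$ and each child $T'$ of $T$.

- (E1) $T$ has at least $2^{m_T/2}$ children.
- (E2) If $T'$ is internal, then $m_{T'}\ge2m_T$ and $r_{T'}\le r_T/2$.
- (E3) Every leaf in $T'$ is at distance at least $r_T/2048$ from the convex hull of all leaves of the tree outside $T'$.

When we discard a node, its leaves are removed from all its ancestors, and the numbers $m_T,r_T$ stay unchanged. This preserves (E2) and (E3).

**Lemma 6.** *If there is an exposed tree of size $\Sigma\ge1$, then the hypotheses of Lemma 4 can be met with $\gamma=c\Sigma/n$ and $\nu\ge n^{-C\log n}$. If the tree has only one internal node, they can be met with $\nu\ge n^{-C}$.*

*Proof.* We record the sample in a few linear coordinates, about $\log n$ bits in each. Put $b=\lceil\log_2n\rceil$ and $h_T=\lceil m_T/400\rceil$. Let $k_T\in\{1,2,4,\dots\}$ be least with $k_Tb\ge h_T$. Then
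$$h_T\ge2\ \Rightarrow\ h_T\le m_T/200,\qquad k_T\ge2\ \Rightarrow\ h_T\ge2\text{ and }k_Tb\le m_T/100.\tag{4}$$
Let $\kappa_1<\dots<\kappa_H=k$ be the values taken by $k_T$, and put $\kappa_0=0$. We have $kb\le n$ and $H\le1+\log_2n$. If there is one internal node, then $H=1$.

*Step 1: coordinates.* We find $v_1,\dots,v_k\in\frac12\mathcal W$ and vectors $\theta_1,\dots,\theta_k$ with
$$\|v_j\|\le\tfrac14,\qquad\|\theta_j\|\le n^{14},\qquad\langle\theta_i,v_j\rangle=\mathbf 1_{i=j},\qquad\theta_1\perp\mathcal V.$$
Take $v_1=e_1/4$ and $\theta_1=4e_1$.

Suppose $k\ge2$, and pick $T$ with $k_T=k$. By (E1) and (E3), $\mathcal V$ contains at least $2^{m_T/2}$ points at mutual distance at least $1/(2048n)\ge4n^{-14}$. If $\mathcal V$ were within $n^{-14}$ of a subspace of dimension at most $k$, the projections of these points would be $2n^{-14}$ apart. By volume comparison and (4), there would be at most $(1+n^{14})^k\le2^{15kb}<2^{m_T/2}$ of them. So no such subspace exists.

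Now choose $v_2,\dots,v_k\in\mathcal V$ spanning a parallelepiped of maximal volume. Each is at distance at least $n^{-14}$ from the span of the others, since otherwise it could be replaced by a more distant point. Let $\theta_2,\dots,\theta_k$ be the dual basis in their span.

*Step 2: labels.* Let $\delta=n^{-15}$, and for a leaf $u$ put $x_j(u)=\delta\lceil\langle\theta_j,u\rangle/\delta\rceil$. Each $x_j$ takes at most $n^{30}$ values, and $x_1\equiv0$.

Working upward from the leaves, we make $x_1,\dots,x_{k_T}$ constant on each internal node $T$. They are already constant on each child, because $k_T$ is nondecreasing down a branch. Keep the children with the most frequent vector of values. Nothing is lost if $k_T=1$. Otherwise at least $2^{m_T/2-30k_Tb}$ children remain. In both cases, (E1) and (4) leave at least $2^{h_T}$ children. Keep exactly $2^{h_T}$, and label them by the subsets of $[h_T]$.

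For $U\subset[n]$, let $u(U)$ be the leaf reached by following the label $U\cap[h_T]$ at each node $T$. It depends only on $U\cap[kb]$. Moreover,
$$\text{for }j\le\kappa_a,\quad x_j(u(U))\text{ depends only on }U\cap[\kappa_{a-1}b].\tag{5}$$
Indeed, the descent reads only this part of $U$ until it reaches a leaf or a node with $k_T\ge\kappa_a$, and $x_j$ is constant there.

*Step 3: data.* Let $z$ be uniform on $[4n]$. Divide $[kb]$ into $k$ consecutive blocks of length $b$. Call $S$ *typical* if

- for every $h\le n$, the number $N_h$ of sample points in $[h]$ is at most $h/2$;
- each block receives at most $4b$ sample points.

The sequence $N_h/h$, for $h=n,n-1,\dots,1$, is a nonnegative martingale with mean $1/4$. By Doob's inequality, the first condition fails with probability at most $1/2$. The second fails with probability at most
$$n\binom n{4b}\Big(\frac b{4n}\Big)^{4b}\le n(e/16)^{4b}\le\frac14.$$
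So $S$ is typical with probability at least $1/4$.

For typical samples, a block has at most $\binom{5b}b\le n^{10}$ possible count vectors. There is $\tau\in[n^{20}]^b$ whose inner products with these vectors are all distinct, because for a random $\tau$ each pair collides with probability at most $n^{-20}$. Let $s_j$ be $n^{-23}$ times this inner product for block $j$. For typical $S$, the number $s_j$ lies in $[0,1]$, is a multiple of $n^{-23}$, and determines the counts in block $j$.

Let $U_S$ be the set of elements of $[n]$ that do not occur in $S$. For typical $S$, put $u_S=u(U_S)$ and
$$p_S=u_S+\sum_{j=1}^k\big(x_j(u_S)-\langle\theta_j,u_S\rangle+\delta s_j\big)v_j.$$
This point depends only on $s=(s_1,\dots,s_k)$. The coefficients lie in $[0,2\delta]$, so (3) gives $p_S\in\mathcal W$. Also,
$$\|p_S-u_S\|\le\tfrac12n^{-14},\qquad\langle\theta_j,p_S\rangle=x_j(u_S)+\delta s_j.\tag{6}$$

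*Step 4: the sets.* Define
$$\mathcal C_z=\operatorname{conv}\Big(\{u(\emptyset)\}\cup\{p_{S'}:S'\text{ is typical and contains }z\}\Big).$$
These sets share the point $u(\emptyset)$, and $p_S\in\bigcap_i\mathcal C_{z_i}$ for typical $S$.

Fix a typical $S$, an internal node $T\ni u_S$, and $z\in U_S\cap[h_T]$. If $z\notin U$, then $u(U)$ lies outside the child of $T$ that contains $u_S$. By (E3) and (6),
$$\operatorname{dist}(p_S,\mathcal C_z)\ge r_T/2048-n^{-14}\ge r_T/4096.$$
By (E2), any sum of terms $r_T^2$ along a branch is at most twice its largest term. Hence
$$\Lambda(p_S)\gtrsim\frac1n\sum_{z\in U_S}\ \sum_{T\ni u_S:\ h_T\ge z}r_T^2=\frac1n\sum_{T\ni u_S}r_T^2\,\big|U_S\cap[h_T]\big|\gtrsim\frac\Sigma n.$$
The last step uses $|U_S\cap[h_T]|\ge h_T/2$.

*Step 5: making $p_S$ the minimizer.* For $\kappa_{a-1}<j\le\kappa_a$, put $\omega_j=n^{-80a}$. Define
$$\psi_S=\frac\delta2\sum_j\omega_js_j^2,\qquad g_S=\sum_j\omega_js_j\theta_j.$$
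Then $g_S=\frac1n\sum_ig(z_i)$, where $g(z)=n^{-22}\tau_l\omega_j\theta_j$ if $z$ is the $l$-th element of block $j$, and $g(z)=0$ if $z>kb$. In particular, $\|g(z)\|\le1$.

Let $S,S'$ be typical with $s\ne s'$. By (6),
$$\psi_{S'}-\psi_S-\langle g_S,p_{S'}-p_S\rangle=\sum_j\omega_j\Big[\frac\delta2(s'_j-s_j)^2-s_j\big(x_j(u_{S'})-x_j(u_S)\big)\Big].$$
Let $a$ be least such that $s_j\ne s'_j$ for some $j\le\kappa_a$. By (5), $x_j(u_S)=x_j(u_{S'})$ for all $j\le\kappa_a$. For the other $j$, these numbers differ by at most $n^{14}$. The sum is therefore at least
$$n^{-80a}\big(\tfrac12n^{-61}-n^{-65}\big)\ \ge\ \rho:=n^{-80H-63}.$$

We use the interpolation theorem of Taylor et al. (2017). Finitely many triples $(p_i,g_i,\psi_i)$ are the points, gradients and values of an $M$-smooth convex function on $\mathbb R^d$ if and only if
$$\psi_j-\psi_i-\langle g_i,p_j-p_i\rangle\ge\frac{\|g_i-g_j\|^2}{2M}\qquad\text{for all }i,j.\tag{7}$$
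Subtract the values and gradients of $\frac\rho4\|w\|^2$ from our triples $(p_S,g_S,\psi_S)$. For distinct triples, the left side of (7) is then at least $3\rho/4$, and the gradients differ by at most $3$. So (7) holds with $M=6/\rho$.

Adding the quadratic back, we obtain a $(\rho/2)$-strongly convex, $(7/\rho)$-smooth function $\psi$ with $\nabla\psi(p_S)=g_S$ for all typical $S$. Put
$$\chi(w;z)=\frac\rho9\big(\psi(w)-\langle g(z),w\rangle\big).$$
On $\mathcal W$ we have $\|\nabla\psi\|\le1+7/\rho$, so $\chi$ is $1$-smooth and $1$-Lipschitz there. It is strongly convex with $\nu=\rho^2/18\ge n^{-CH}$. For typical $S$, the gradient of $\sum_i\chi(\cdot;z_i)$ vanishes at $p_S$. ∎

It remains to know that large exposed trees exist. The following lemma is proved in Section 3.

**Lemma 7.** *There is an exposed tree whose size $\Sigma$ satisfies $1+\Sigma\gtrsim n\Gamma_n(\mathcal W)$.*

*Proof of Theorem 2(a).* We take the hardest of three problems.

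First, let $f(w;z)=\sigma_*z\langle e_1,w\rangle$, where $z$ is a uniform sign. Then $F\equiv0$ and
$$E\min_{\mathcal W}\ell(\cdot;S)=-\frac{\sigma_*}{2}E\Big|\frac1n\sum_iz_i\Big|\le-\frac{\sigma_*}{4\sqrt n}.$$
An optimization error of at most $n^{-C}\min\{1,\sigma_*^2\}\le n^{-C}\sigma_*$ leaves a generalization error of at least $\sigma_*/(8\sqrt n)$.

Second, let $\mathcal C_z=\{-e_1/2\}$ with probability $1/(2n)$, and $\mathcal C_z=\mathcal W$ otherwise. Let $\chi(w;z)=\frac12\|w-e_1/2\|^2$. Lemma 4 applies with $\gamma=1/(8n)$ and $\nu=1$.

Third, if the tree of Lemma 7 has $\Sigma\ge1$, apply Lemmas 6 and 4 to it. The harder of the last two problems has error at least $c(1+\Sigma)/n\gtrsim\Gamma_n$. In both, the tolerance $\lambda\nu\gamma^2/200$ is at least $n^{-C\log n}\min\{1,\sigma_*^2\}$.

For the last assertion, (E2) limits each branch to $1+\log_2n$ internal nodes. So some node has $m_Tr_T^2\gtrsim\Sigma/\log n$. Keep this node and one leaf from each of its children, and use the resulting tree in the third problem. ∎

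*Proof of Theorem 2(b).* Define
$$R_z(w)=f(w;z)-f(w^*;z)-\langle\nabla f(w^*;z),w-w^*\rangle,\qquad Q_z(w)=\langle\nabla R_z(w),w-w^*\rangle.$$
Convexity gives $0\le R_z\le Q_z$. We also have $\|\nabla R_z\|^2\le Q_z$. For a $C^2$ loss, this holds because a difference of gradients equals $M(w-w')$ for a symmetric matrix $0\preceq M\preceq I$. The general case follows by mollification for interior points $w,w'$, and then by continuity.

Put $\phi_z=\frac12(R_z+\|\nabla R_z\|^2)^{1/2}$, so that $R_z\le4\phi_z^2\le2Q_z$. If $\|w'-w\|=r$, smoothness gives
$$4\phi_z(w')^2\le4\phi_z(w)^2+3r\|\nabla R_z(w)\|+\tfrac32r^2\le\big(2\phi_z(w)+\tfrac32r\big)^2.$$
Thus $\phi_z$ is $1$-Lipschitz. It vanishes at $w^*$, so it takes values in $[0,1]$.

Let $\xi=\|\nabla\ell(w^*;S)-\nabla F(w^*)\|$, so that $E\xi\le\sigma_*/\sqrt n$. Expanding $F$ and $\ell$ around $w^*$ and using $R_z\ge0$, we get
$$\epsilon_{\rm gen}(t,n)\le E\xi+E\big[E_zR_z(\widehat w_t)\big].\tag{8}$$

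Write $y_k=w_{k+1}-w_k$, $G_k=\widehat E\nabla R_z(w_k)$ and $\bar Q_k=\widehat EQ_z(w_k)$. The optimality condition for the projection in (1) gives
$$2\alpha_k\langle\nabla\ell(w^*;S)+G_k+\epsilon_k,\ w_{k+1}-w^*\rangle\le\|w_k-w^*\|^2-\|w_{k+1}-w^*\|^2-\|y_k\|^2.$$
Optimality of $w^*$ gives $\langle\nabla\ell(w^*;S),w_{k+1}-w^*\rangle\ge-\xi$. Since $\|G_k\|^2\le\bar Q_k$ and $\alpha_k\le1$, Young's inequality gives
$$2\alpha_k\langle G_k,w_{k+1}-w^*\rangle\ge\tfrac12\alpha_k\bar Q_k-\tfrac23\|y_k\|^2,\qquad2\alpha_k\langle\epsilon_k,y_k\rangle\ge-6\alpha_k^2\|\epsilon_k\|^2-\tfrac16\|y_k\|^2.$$
The remaining term $\langle\epsilon_k,w_k-w^*\rangle$ has mean zero. Summing over $k\le t$,
$$\sum_kE\big[\tfrac12\alpha_k\bar Q_k+\tfrac16\|y_k\|^2\big]\le1+2E\xi\sum_k\alpha_k+6\sigma^2\sum_k\alpha_k^2.$$

The Lipschitz property gives $\alpha_k\widehat E\phi_z(w_{k+1})^2\le\alpha_k\bar Q_k+2\|y_k\|^2$. By convexity of $R_z$ and Lemma 3,
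$$E\big[E_zR_z(\widehat w_t)\big]\le\frac{4\sum_k\alpha_kE\big[18\widehat E\phi_z(w_{k+1})^2+Y\big]}{\sum_k\alpha_k}\lesssim\bar\epsilon_{\rm opt}(t)+\frac{\sigma_*}{\sqrt n}+\Gamma_n.$$
Substituting this into (8) finishes the proof. ∎

## 3. Construction of exposed trees

We prove Lemma 7 in two stages. We first find a large tree whose clusters are far from each other. We then thin it until each cluster is far from the convex hull of the rest.

Fix a large absolute constant $K=2^q$, to be specified in Section 3.2. Call a tree *regular* if every internal node $T$ satisfies the following.

- (R1) $m_T\ge K$, $\operatorname{diam}T\le r_T$, and $T$ has $2^{m_T}$ children at mutual distance at least $r_T/8$.
- (R2) Every internal child $T'$ has $m_{T'}\ge Km_T$ and $r_{T'}\le r_T/K$.
- (R3) Every internal child $T'$ has $m_{T'}r_{T'}^4\le m_Tr_T^4$.

### 3.1 Regular Trees from Majorizing Measures

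**Lemma 8.** *There is a regular tree whose size $\Sigma$ satisfies $1+\Sigma\gtrsim n\Gamma_n(\mathcal W)$.*

*Proof.* Let $r_j=2^{-j}$ and $J=\lceil\log_2n\rceil$. For $j\ge J$, a *$j$-configuration* is a single point, with value $0$. For $j<J$, it is a set of diameter at most $r_j$, given as a union of $2^m$ many $(j+q)$-configurations at mutual distance at least $r_j/8$, where $0\le m\le n$. Its value is $mr_j^2$ plus the least value of these parts.

For nonempty $A\subset\mathcal V$, let $\Phi_j(A)$ be the largest value of a $j$-configuration in $A$. Only finitely many values are possible, so all the maxima below are attained. Put $\Phi=\max_{0\le j<q}\Phi_j(\mathcal V)$.

*Step 1: partitions.* Start with $\mathcal V$ as the only cell of level $0$. Split a cell $A$ of level $j<J$ as follows. Let $X_1=A$. While $X_i\ne\emptyset$, choose $y_i\in X_i$ to maximize
$$\varphi_i=\Phi_{j+q}\big(X_i\cap B(y_i,r_{j+q})\big).$$
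Declare $X_i\cap B(y_i,r_j/4)$ to be the $i$-th subcell, and remove it from $X_i$ to obtain $X_{i+1}$. The process stops because $\mathcal V$ is bounded. Cells of level $j$ have diameter at most $r_j$.

The numbers $\varphi_i$ are nonincreasing. The sets $X_i\cap B(y_i,r_{j+q})$ are at mutual distance at least $r_j/4-2r_j/K\ge r_j/8$. With $\lg i=\min\{n,\lfloor\log_2i\rfloor\}$, it follows that
$$\Phi_j(A)\ge r_j^2\lg i+\varphi_i.$$
Any cell $A'$ of level $j+q$ inside the $i$-th subcell lies in $X_i\cap B(y,r_{j+q})$ for some $y\in X_i$. Hence $\Phi_{j+q}(A')\le\varphi_i$.

For $v\in\mathcal V$, let $A_j$ be its cell of level $j$, and let $i_j$ be the index of $A_{j+1}$ in $A_j$. We have shown that $r_j^2\lg i_j\le\Phi_j(A_j)-\Phi_{j+q}(A_{j+q})$, where the last term is read as $0$ if $j+q\ge J$. Summing gives
$$\sum_{j<J}r_j^2\lg i_j\le q\Phi.\tag{9}$$

*Step 2: a measure.* Give a cell $A$ of level $j$, with indices $i_0,\dots,i_{j-1}$, the mass $2^{-j-1}\prod_{l<j}(2i_l^2)^{-1}$. The total mass is at most $1$. Pick $x_A\in A$, and spread the mass of $A$ uniformly on the segment $4x_A+[-e_1/2,e_1/2]$. Normalize the resulting measure and project it onto $\mathcal W$ to obtain $\mu$. Neither operation decreases the mass of a ball centered in $\mathcal W$.

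For $w\in\mathcal W$, take $v=\Pi w/4$. The ball $B(w,5r_j)$ contains at least a fraction $r_j$ of the segment of $A_j$. So for $j\le J$,
$$\min\Big\{n,\ 1+\log\frac1{\mu(B(w,5r_j))}\Big\}\lesssim1+j+\sum_{l<j}\lg i_l.$$
Use this bound for $r\in[5r_j,10r_j]$, and the trivial bound $n$ for $r<5r_J$. Together with (9), this yields $n\Gamma_n\lesssim1+q\Phi$.

*Step 3: regularization.* View a configuration of value $\Phi$ as a tree, temporarily allowing $m=0$. Its radii decrease by a factor $K$ in each generation.

Descend from the root. Keep an internal node if its $m$ is at least $K$ times that of its last kept ancestor, or at least $K$ if it has none. Otherwise replace it by one of its children. Along a branch, the nodes removed after a kept node $T$, and before the next one, contribute at most
$$Km_Tr_T^2\sum_{s\ge1}K^{-2s}\le m_Tr_T^2.$$
Those removed before the first kept node contribute at most $2K$. We obtain a tree that satisfies (R1) and (R2) and has size at least $\Phi/2-K$.

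Finally, replace the root by the internal node that maximizes $mr^4$, and repeat this within each child of that node. This enforces (R3) and preserves (R1) and (R2). If $T$ is skipped and lies $s$ generations above the selected node $T'$, then
$$m_Tr_T^2=\sqrt{m_T}\sqrt{m_Tr_T^4}\le K^{-s/2}m_{T'}r_{T'}^2.$$
So the size drops by at most a factor of $2$. ∎

### 3.2 Passing to Convex Position

We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). For a seminorm $|\cdot|$ on $\mathbb R^d$ and a standard Gaussian vector $g$, the Euclidean unit ball can be partitioned into at most $\exp(C(E|g|)^2/\eta^2)$ sets of $|\cdot|$-diameter at most $\eta$.

**Lemma 9.** *If $K$ is a sufficiently large absolute constant, every regular tree can be made exposed by discarding nodes.*

*Proof.* *Step 1: nodes have small nets.* Let $T$ be internal and $M\ge m_T$. Follow each branch from $T$ to the first node that is a leaf or has $m>M$. By (R3), this stopping node has diameter at most $r_T(m_T/M)^{1/4}$.

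By (R2), the values of $m$ passed on the way sum to at most $2M$. A uniformly random descent therefore reaches each stopping node with probability at least $4^{-M}$. Thus $T$ contains a net of radius $r_T(m_T/M)^{1/4}$ with at most $4^M$ points.

*Step 2: selecting children.* Fix an internal node $T_k$ of the original tree, with ancestors $T_0\supset\dots\supset T_{k-1}$. In this proof, $m_i,r_i$ denote the parameters of $T_i$. For $i<k$, put
$$\eta_i=(m_i/m_k)^{1/8}\le K^{-(k-i)/8},\qquad M_i=\sqrt{m_im_k}=\eta_i^4m_k.$$
Step 1 gives a net $X_i\subset T_i$ of radius $\eta_ir_i$ with at most $4^{M_i}$ points. The seminorm
$$|y|_i=\max_{x,x'\in X_i}|\langle y,x-x'\rangle|/r_i$$
has $E|g|_i\lesssim\sqrt{M_i}$. By the dual Sudakov inequality, $T_k$ splits into at most $2^{C_1\eta_i^2m_k}$ parts of $|\cdot|_i$-diameter at most $\eta_ir_k$, where $C_1$ does not depend on $K$. For large $K$ we have $C_1\sum_i\eta_i^2\le1/4$. The common refinement of these partitions then has at most $2^{m_k/4}$ parts.

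Choose a point $y_{T'}$ in each child $T'$ of $T_k$. At least $2^{3m_k/4}$ of these points lie in one part. Call one of them $o$. Among them, at least $2^{3m_k/4-7}\ge2^{m_k/2}$ have $\|y_{T'}-o\|^2$ in a common interval of length $r_k^2/128$. Select the corresponding children, and put
$$a_{T'}=(y_{T'}-o)/r_k,\qquad\text{so that }\|a_{T'}\|\le1.$$

For two distinct selected children $T',T''$,
$$2\langle y_{T'}-o,\ y_{T'}-y_{T''}\rangle=\|y_{T'}-y_{T''}\|^2+\|y_{T'}-o\|^2-\|y_{T''}-o\|^2\ge\frac{r_k^2}{128}.$$
Children have diameter at most $r_k/K$. With $\beta=1/512$ and $K\ge1024$, we obtain
$$\langle a_{T'},u-u'\rangle\ge\beta r_k\qquad(u\in T',\ u'\in T'').\tag{10}$$
Also, $y_{T'}$ and $o$ lie in the same part. Approximating $u,u'$ by points of $X_i$ gives
$$|\langle a_{T'},u-u'\rangle|\le3\eta_ir_i\le3K^{-(k-i)/8}r_i\qquad(u,u'\in T_i,\ i<k).\tag{11}$$

Make this selection at every internal node, and then discard the unselected children. The resulting tree satisfies (E1) and (E2).

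*Step 3: a separating vector.* Let $u$ be a remaining leaf, with branch $T_0\supset T_1\supset\cdots$, and let $T_k$ be internal. Put $\tau=\beta/8$, and require $K^{-1/8}\le\tau^2/3$. Define
$$a=\sum_{l=0}^k\tau^{k-l}a_{T_{l+1}},\qquad\text{so that }\|a\|\le2.$$
A remaining leaf $u'\notin T_{k+1}$ lies in $T_i\setminus T_{i+1}$ for some $i\le k$. We bound the term $l=i$ by (10), the terms $l<i$ by $\|u-u'\|\le r_i$, and the terms $l>i$ by (11). This gives
$$\langle a,u-u'\rangle\ge\tau^{k-i}r_i\Big(\beta-\sum_{s\ge1}\tau^s-3\sum_{s\ge1}\big(K^{-1/8}/\tau\big)^s\Big)\ge\tau^{k-i}r_i(\beta-4\tau)\ge\frac\beta2r_k.$$
The last step uses $r_i\ge K^{k-i}r_k$ and $\tau K\ge1$.

The vector $a$ does not depend on $u'$, so the inequality extends to the convex hull of all such $u'$. The distance from $u$ to that hull is at least $\beta r_k/4=r_k/2048$, which is (E3). ∎

*Proof of Lemma 7.* Apply Lemma 9 to the tree of Lemma 8. Every remaining branch is a branch of the original tree, so the size does not decrease. ∎

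## 4. Inevitability of Majorizing Measures

We now compare $\Gamma_n$ with more familiar quantities. Let $N(r)$ be the least number of balls of radius $r$, centered in $\mathcal W$, that cover $\mathcal W$. Let $\mathsf w(\mathcal W)=E\sup_{w\in\mathcal W}\langle g,w\rangle$ be the Gaussian width.

**Proposition 10.** *We have*
$$\sup_{r\le D}r^2\min\Big\{1,\frac{1+\log N(r)}n\Big\}\lesssim\Gamma_n(\mathcal W)\lesssim\min\Big\{D^2,\frac{\mathsf w(\mathcal W)^2}n\Big\},\tag{12}$$
$$\sup_n\sqrt n\,\Gamma_n(\mathcal W)\asymp\sup_{r\le D}r^2\sqrt{1+\log N(r)}.\tag{13}$$

*Proof.* There are $N(r)$ disjoint balls of radius $r/2$ centered in $\mathcal W$. One of them has $\mu$-mass at most $1/N(r)$, which gives the left side of (12).

Put $\varphi_w(r)=(1+\log(1/\mu(B(w,r))))^{1/2}$. The majorizing measure theorem (Talagrand, 1992), together with $D\lesssim\mathsf w(\mathcal W)$, provides $\mu$ with $\sup_w\int_0^D\varphi_w\lesssim\mathsf w(\mathcal W)$. As $\varphi_w$ is nonincreasing, $r\varphi_w(r)\le\int_0^D\varphi_w$. Hence $\int_0^Dr\varphi_w^2\le(\int_0^D\varphi_w)^2$, which gives the right side of (12).

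Taking $n=\lceil2+\log N(r)\rceil$ in (12) gives one direction of (13). For the other, call the right side $A$, and note that $A\ge D^2$. Let $\mu=\sum_{j\ge1}2^{-j}\mu_j$, where $\mu_j$ is uniform on an optimal net of radius $r_j=2^{-j}D$. Then
$$\Gamma_n\lesssim\frac{D^2}n+\sum_j\min\Big\{r_j^2,\frac{A^2}{nr_j^2}\Big\}\lesssim\frac A{\sqrt n}.\qquad∎$$

By Theorem 2 and (13), the limiting error is $O(1/\sqrt n)$ uniformly over a family of sets exactly when $1+\log N(r)=O(r^{-4})$ for $r\le D$, uniformly over that family.

The two sides of (12) agree in the following cases. Constants in the third row may depend on $p$.

| Unit ball $\mathcal W$ | Subset giving the lower bound | $\mathsf w(\mathcal W)^2$ | $\Gamma_n(\mathcal W)$ |
|---|---|---|---|
| $\ell_2^d$ | itself | $d$ | $\min\{1,d/n\}$ |
| $\ell_1^d$ | its vertices | $\log 2d$ | $\min\{1,\log(2d)/n\}$ |
| $\ell_p^d$, $1<p<2$, $n\ge d$ | Euclidean ball of radius $d^{1/2-1/p}$ | $d^{2-2/p}$ | $d^{2-2/p}/n$ |
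| nuclear norm, $k\times k$ | matrices supported on one row | $k$ | $\min\{1,k/n\}$ |

In general, covering numbers do not determine the answer.

**Proposition 11.** *For $n=4^J$ with $J\ge2$, there are two bodies $\mathcal H\subset\mathcal P$, both with $\log N(r)\asymp r^{-2}$ for $n^{-1/2}\le r\le1/4$, such that $\Gamma_n(\mathcal H)\lesssim1/n$ and $\Gamma_n(\mathcal P)\gtrsim(\log n)/n$.*

*Proof.* For $1\le j\le J$, let $B_j$ be a centered ball of radius $2^{-j}$ and dimension $4^j$, in mutually orthogonal subspaces. Let $\mathcal H$ be their convex hull and $\mathcal P$ their sum.

The ball $B_j$ with $2r\le2^{-j}<4r$ gives the lower bound on entropy. For the upper bound, let $k\le J$ be largest with $2^{-k}\ge r/4$. Replace the balls with $j>k$ by the origin, and cover each other $B_j$ to accuracy $r2^{j-k}/4$. This gives $\log N(r)\lesssim\sum_{j\le k}4^j(1+k-j)\lesssim r^{-2}$.

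The norm of a standard Gaussian vector has variance at most $1$. If $g_j$ is the component of $g$ in the $j$-th subspace, then
$$\mathsf w(\mathcal H)=E\max_j2^{-j}\|g_j\|\le1+\sum_j2^{-j}\le2.$$
Now (12) bounds $\Gamma_n(\mathcal H)$.

Finally, fix $\mu$ on $\mathcal P$ and let $w$ be uniform on $\mathcal P$. For $r\in[2^{-j-2},2^{-j-1}]$, considering only the $j$-th component shows that $E_w\mu(B(w,r))\le2^{-4^j}$. By Markov's inequality, $\mu(B(w,r))\le2^{-4^j/2}$ with probability at least $3/4$. Each of these $J$ ranges of $r$ thus contributes at least $c/n$ to the mean of the integral in (2). ∎

Hendrickx and Olshevsky bound the limiting error by $2R\,E\Delta(S,S')$, where $R\ge D/2$ is the radius of a ball containing $\mathcal W$, the sample $S'$ is an independent copy of $S$, and
$$\Delta(S,S')=\sup_{w\in\mathcal W}\|\nabla\ell(w;S)-\nabla\ell(w;S')\|.$$
No sharper estimate of $\Delta$ can recover Theorem 2.

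**Proposition 12.** *For every $\mathcal W$, $n$ and $L$, some problem satisfying Assumption 1 with $\sigma_*=0$ has $E\Delta(S,S')\gtrsim L\sqrt{\Gamma_n(\mathcal W)}$.*

*Proof.* Normalize as in Section 2.2. By Jensen's inequality, it suffices to bound $E\sup_w\|\nabla\ell(w;S)-\nabla F(w)\|$ from below. The loss $\frac z2\langle e_1,w\rangle^2$, with $z$ uniform on $\{0,1\}$, gives $c/\sqrt n$. So it remains to obtain $c\sqrt{\Sigma/n}$ for the tree of Lemma 8.

Label the children of $T$ by $\{\pm1\}^{m_T}$, and let $x_T(u)$ be the label of the child containing $u$. A data point $z$ assigns to each internal node, independently, a uniformly random signed coordinate vector $\zeta_T\in\mathbb R^{m_T}$. For a leaf $u$, put
$$g_z(u)=\sum_{T\ni u}r_T\langle\zeta_T,x_T(u)\rangle.$$
If $u$ and $u'$ separate at $T$, then $|g_z(u)-g_z(u')|\le4r_T\le32\|u-u'\|$.

Fix a leaf $u_0$. At each leaf $u$, prescribe the value $\frac14\|u-u_0\|^2$ and the gradient
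$$\tfrac12(u-u_0)+\tfrac1{64}\big(g_z(u)-g_z(u_0)\big)e_1.$$
All leaves are orthogonal to $e_1$, so (7) holds with $M=1$. Let $f(\cdot;z)$ be an interpolant. Its gradient vanishes at $u_0$, so $\sigma_*=0$.

Let $\bar\zeta_T$ be the sample mean of $\zeta_T$. Descend the tree, choosing at $T$ the label $\operatorname{sign}\bar\zeta_T$, with ties broken arbitrarily. This node contributes $r_T\|\bar\zeta_T\|_1$ to $\widehat Eg_z(u)$.

Each coordinate of $n\bar\zeta_T$ has second moment $s=n/m_T\ge1$ and fourth moment at most $4s^2$. By Hölder's inequality, $E\|\bar\zeta_T\|_1\ge\frac12\sqrt{m_T/n}$. Moreover, $\bar\zeta_T$ is independent of the event that $T$ is reached, and $E_zg_z\equiv0$. The expected gradient deviation at the final leaf is therefore at least
$$\frac1{128}\min_u\sum_{T\ni u}r_T\sqrt{m_T/n}\ \ge\ \frac1{128}\sqrt{\Sigma/n}.\qquad∎$$

Thus uniform concentration of gradients yields at best $LD\sqrt{\Gamma_n}$, the geometric mean of the true term $L\Gamma_n$ and the trivial bound $LD^2$. On a ball with $d\le n$, this is the term $LR^2\sqrt{d/n}$ of Hendrickx and Olshevsky. Their concentration estimate is sharp there, and the loss comes from treating the gradient deviation as an arbitrary perturbation.

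## 5. Conclusion

On every convex body, the worst-case generalization error of smooth convex SGD without early stopping is of order $\sigma_*D/\sqrt n+L\Gamma_n(\mathcal W)$. The lower bound applies to all algorithms that minimize the empirical loss accurately enough, and the required accuracy does not depend on the dimension.

Our hard problems depend on $n$ and require $\sigma_*>0$, although $\sigma_*$ may be arbitrarily small. We have not optimized the absolute constants. We do not know whether polynomially many iterations always suffice to reach the full lower bound, or whether some bodies delay the last factor of $\log n$ for longer.
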